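\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for Gossip-based Nash Equilibrium Seeking in Strictly Monotone Games over Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given that the directed gossip algorithm of Salehisadaghiani and Pavel converges almost surely to the Nash equilibrium. As in their theorem, the action sets are compact and convex, the game is strictly monotone, the communication digraph is strongly connected, players are activated uniformly at random, and a player's $n$-th update has step size $1/n$. Their Lipschitz assumption is weakened to continuity. The proof collects the $n$-th updates of all the players into one vector, which turns the algorithm into the centralized projected gradient method with a vanishing error. Its only probabilistic tool is the strong law of large numbers. The same proof covers graphical games, provided that each action can be relayed to the players who need it through players who also need it. We show that this condition is necessary for convergence in all such games. It follows from the original transitive reduction assumption in the sense in which the original proof uses it; under a literal reading of that assumption, convergence can fail.
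\end{abstract}

\section{Introduction}

A player in a networked game usually cannot observe all the actions that enter its cost. In a gossip algorithm it stores estimates of these actions, averages them now and then with those of a neighbor, and takes a gradient step as if they were exact. On a digraph only the receiver averages, so the weight matrix is row stochastic but not doubly stochastic.

Salehisadaghiani and Pavel \cite{SP} proposed such an algorithm. Their main theorem \cite[Theorem~2]{SP} states that it converges almost surely (a.s.) to the Nash equilibrium (NE) of a strictly monotone game with Lipschitz gradients and compact convex action sets, over any strongly connected digraph. Their Theorem~4 is the version for graphical games. There are two difficulties: gradients are evaluated at estimates, and the players move at different times with different random step sizes. We resolve both with one observation. An action hardly changes between two iterations whose indices have a ratio close to one.

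\medskip\noindent
\emph{Literature review.} Gossip algorithms on undirected graphs are analyzed in \cite{KNS} for aggregative games, in \cite{SP16} for general costs, and in \cite{SP17} for graphical games. The proof in \cite{SP} follows these works. It bounds the largest eigenvalue of an expected matrix, and then refers to the supermartingale arguments of \cite{SP16,SP17}, first for summability of the consensus errors and then for convergence of the actions. We know of no other proof for this algorithm. Later work on digraphs treats other algorithms, for example under strong monotonicity \cite{BG,END} or diagonal dominance \cite{NBDNN}. The closest in outline to ours is \cite{ZZYB}, where an asynchronous push-sum method for aggregative games is analyzed deterministically as a perturbed pseudo-gradient method driven by update counters. That analysis assumes bounded activation gaps, counters that stay within a bounded distance of each other, and Lipschitz gradients. The first two conditions fail for random gossip.

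Several ingredients below are known. Treating each player as the leader for the estimates of its own action is the design principle of \cite{YH}. Contraction of averaging in the maximum norm is classical; see \cite{TBA}. That step sizes read from local clocks balance asynchronous updates is known from stochastic approximation \cite{Borkar}. Lemma~\ref{lem:det} is a standard argument, in which the iterates enter a neighborhood and then remain in it; see e.g.\ \cite{MZ}. A condition of the type of Assumption~\ref{as:relay} appears in \cite{END}. No result of these papers is used in our proofs.

\medskip\noindent
\emph{Contributions.} We prove \cite[Theorem~2]{SP} in full, with continuity in place of Lipschitz continuity (Theorem~\ref{thm:main}). The simplification comes from indexing each action by its owner's update count. All the players then have exactly the same deterministic step size, and the randomness survives only in an error term. This term merely has to tend to zero. Hence no weight matrices, eigenvalues, conditional expectations, supermartingales or summability estimates are needed. Avoiding the eigenvalue bound also closes a gap, since \cite[Lemma~2]{SP} fails on a star with 13 vertices (Section~\ref{ex:star}).

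For graphical games, the same proof gives convergence under a relay condition on the two digraphs (Theorem~\ref{thm:graph}), and no weaker condition on them suffices (Theorem~\ref{thm:nec}). This proves \cite[Theorem~4]{SP} when ``transitive reduction'' has the meaning used in the proofs of \cite{SP}. With the literal definition, that theorem is false (Section~\ref{ex:tr}).

Sections~\ref{sec:problem} and~\ref{sec:alg} describe the game and the algorithm, and Section~\ref{sec:conv} contains the whole convergence proof. Sections~\ref{sec:partial}--\ref{sec:convI} treat graphical games. Section~\ref{sec:ex} gives three examples, on which no proof depends, and Section~\ref{sec:concl} concludes.

\section{Problem Statement: Complete Interference Digraph}\label{sec:problem}

The game consists of
\begin{itemize}
\item a set of players $V=\{1,\dots,N\}$, with $N\ge2$,
\item action sets $\Omega_i\subset\mathbb{R}$, with product $\Omega=\prod_{i\in V}\Omega_i$,
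\item costs $J_i:\Omega\to\mathbb{R}$, written $J_i(x_i,x_{-i})$ to single out the action of player $i$.
\end{itemize}

\begin{definition}
A point $x^*\in\Omega$ is an NE if, for each $i\in V$, the action $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\Omega_i$.
\end{definition}

\begin{assumption}\label{as:convex}
Each $\Omega_i$ is a non-empty compact interval, and each $J_i$ is convex and differentiable in $x_i$.
\end{assumption}

Let $F_i=\nabla_{x_i}J_i$, and let $F=(F_i)_{i\in V}$ be the pseudo-gradient.

\begin{assumption}\label{as:mono}
$(F(x)-F(y))^T(x-y)>0$ for all distinct $x,y\in\Omega$.
\end{assumption}

\begin{assumption}\label{as:cont}
$F$ is continuous on $\Omega$.
\end{assumption}

Messages travel on a communication digraph $G_C(V,E_C)$. Player $i$ can receive from the players in $N_C^{\rm in}(i)=\{j:(j,i)\in E_C\}$.

\begin{assumption}\label{as:conn}
In $G_C$ there is a directed path from every player to every other player.
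\end{assumption}

Each of these four assumptions is implied by the one with the same number in \cite{SP}.

Write $T_X$ for the Euclidean projection onto $X$, and put $C=\max_{x\in\Omega}\|F(x)\|$. By Assumption~\ref{as:convex}, $x^*$ is an NE exactly when $F(x^*)^T(x-x^*)\ge0$ for all $x\in\Omega$, that is, when $x^*=T_\Omega[x^*-F(x^*)]$. Such a point exists by Brouwer's fixed point theorem. Assumption~\ref{as:mono} then gives
\begin{equation}\label{eq:phi}
\phi(x):=F(x)^T(x-x^*)>0\qquad\text{for all }x\in\Omega\setminus\{x^*\}.
\end{equation}
Any NE $x$ has $\phi(x)\le0$, so $x^*$ is the only one.

\section{The Asynchronous Gossip-based Algorithm}\label{sec:alg}

We recall Algorithm~1 of \cite{SP}. At iteration $k$, player $i$ holds a vector $\tilde x^i(k)\in\Omega$. Its entry $\tilde x^i_i(k)=x_i(k)$ is the player's own action, and $\tilde x_l^i(k)$ is its estimate of $x_l(k)$.

\medskip\noindent
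1- \textbf{\emph{Initialization Step:}} The vectors $\tilde x^i(1)\in\Omega$ are arbitrary.

\medskip\noindent
2- \textbf{\emph{Gossiping Step:}} Independently of the past, an active player $i_k$ is drawn uniformly from $V$, and a sender $j_k$ uniformly from $N_C^{\rm in}(i_k)$. Put
\begin{equation}\label{eq:gossip}
\hat x_l^i(k)=
\begin{cases}
\frac12\big(\tilde x_l^{i}(k)+\tilde x_l^{j_k}(k)\big),& \text{if } i=i_k\text{ and }l\ne i,\\[2pt]
\tilde x_l^i(k),&\text{otherwise.}
\end{cases}
\end{equation}

\noindent
3- \textbf{\emph{Local Step:}} Let $\nu_k(i)$ count the activations of player $i$ in iterations $1,\dots,k$. The active player $i=i_k$ sets
\begin{equation}\label{eq:local}
x_i(k+1)=T_{\Omega_i}\big[x_i(k)-\alpha_{k,i}F_i(\hat x^i(k))\big],\qquad \alpha_{k,i}=\frac1{\nu_k(i)}.
\end{equation}
Every other entry is carried over: $\tilde x_l^i(k+1)=\hat x_l^i(k)$ unless $i=l=i_k$.

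\medskip
These are equations (4), (5), (9) and (11) of \cite{SP}, with the step sizes specified there. Note that a player's own action is never averaged. In the matrix form of \cite{SP} this average is computed, but it is overwritten without being used.

\section{Convergence for Diminishing Step Sizes}\label{sec:conv}

We show first that the estimates track the actions, and then that the actions converge. The second part rests on a deterministic fact about the centralized method.

\begin{lemma}\label{lem:det}
Let Assumptions~\ref{as:convex}--\ref{as:cont} hold. If $y(1)\in\Omega$,
\[
y(n+1)=T_\Omega\big[y(n)-\tfrac1n\,g(n)\big]\quad\text{and}\quad g(n)-F(y(n))\to0,
\]
then $y(n)\to x^*$.
\end{lemma}

\begin{proof}
Let $D_n=\|y(n)-x^*\|^2$. Since $T_\Omega$ is non-expansive,
\[
D_{n+1}\le D_n-\frac{2\phi(y(n))-\eta_n}{n},\qquad
\eta_n:=2\,{\rm diam}(\Omega)\,\|g(n)-F(y(n))\|+\frac{\|g(n)\|^2}{n}\to0 .
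\]
Fix $\varepsilon>0$. By \eqref{eq:phi} and compactness, there is $c\in(0,\varepsilon]$ with $\phi(y)\ge c$ whenever $y\in\Omega$ and $\|y-x^*\|^2\ge\varepsilon$. Choose $n_0$ such that $\eta_n\le c$ for $n\ge n_0$. For these $n$,
\[
D_n\ge\varepsilon\ \Longrightarrow\ D_{n+1}\le D_n-\frac cn,
\qquad\qquad
D_n<\varepsilon\ \Longrightarrow\ D_{n+1}\le2\varepsilon .
\]
As $\sum 1/n=\infty$, the first implication forces $D_n<\varepsilon$ for some $n\ge n_0$. From then on, the two implications keep $D_n\le2\varepsilon$.
\end{proof}

We use the strong law of large numbers in the following form. In independent trials with success probability $p>0$, the index of the $n$-th success divided by $n$ tends to $1/p$ a.s. In particular, the iteration $\tau_i(n)$ at which player $i$ is active for the $n$-th time satisfies
\begin{equation}\label{eq:tau}
\tau_i(n)/n\to N\quad\text{a.s., for every }i\in V.
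\end{equation}
So $K:=C\sup_{i,n}\tau_i(n)/n$ is finite a.s. The action $x_l$ moves only at the iterations $k=\tau_l(n)$, and then by at most $C/n$. Therefore
\begin{equation}\label{eq:slow}
|x_l(k+1)-x_l(k)|\le K/k\qquad\text{for all }l\in V,\ k\ge1 .
\end{equation}

\begin{theorem}\label{thm:track}
Under Assumptions~\ref{as:convex}, \ref{as:cont} and \ref{as:conn}, for every $l\in V$,
\[
M_l(k):=\max_{i\in V}|\tilde x_l^i(k)-x_l(k)|\to0\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Averaging does not increase the largest error, so
\begin{equation}\label{eq:hat}
|\hat x_l^i(k)-x_l(k)|\le M_l(k)\qquad\text{for all }i.
\end{equation}
With \eqref{eq:slow} this gives $M_l(k+1)\le M_l(k)+K/k$, and hence
\begin{equation}\label{eq:drift}
M_l(t)\le M_l(s)+K(t-s)/s\qquad\text{for }s\le t.
\end{equation}

List the players as $v_0=l,v_1,\dots,v_q$ in order of distance from $l$ in $G_C$. Each $v_r$ with $r\ge1$ then has an in-neighbor $u_r\in\{v_0,\dots,v_{r-1}\}$. Cut the iterations into consecutive blocks of length $q$. Call a block a \emph{sweep} if its pairs $(i_k,j_k)$ are $(v_1,u_1),\dots,(v_q,u_q)$, in this order.

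During a sweep that starts at iteration $t$, the action $x_l$ is constant and each of $v_1,\dots,v_q$ is active once. By induction on $r$, the error of $v_r$ after its turn is at most $(1-2^{-r})M_l(t)$. Indeed, $v_0$ has error $0$, and $v_r$ averages an error of at most $M_l(t)$ with one of at most $(1-2^{-(r-1)})M_l(t)$. Thus
\begin{equation}\label{eq:sweep}
M_l(t+q)\le\theta M_l(t),\qquad\theta:=1-2^{-q}<1.
\end{equation}

The blocks are sweeps independently, with a common probability $p>0$. So the starting time $t_n$ of the $n$-th sweep satisfies $t_n/n\to q/p$, and $\delta_n:=K(t_{n+1}-t_n)/t_n\to0$ a.s. By \eqref{eq:drift} and \eqref{eq:sweep},
\begin{equation}\label{eq:rec}
M_l(t_{n+1})\le\theta M_l(t_n)+\delta_n,
\qquad
M_l(k)\le M_l(t_n)+\delta_n\quad\text{for }t_n\le k\le t_{n+1}.
\end{equation}
Since $M_l$ is bounded, the first inequality gives $\limsup_n M_l(t_n)=0$. The second then gives $M_l(k)\to0$.
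\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:convex}--\ref{as:conn}, the actions generated by \eqref{eq:gossip}--\eqref{eq:local} satisfy $x(k)\to x^*$ a.s., for every initialization.
\end{theorem}

\begin{proof}
Record each player's action and gradient at its own $n$-th activation:
\[
y_i(n):=x_i(\tau_i(n)),\qquad g_i(n):=F_i\big(\hat x^i(\tau_i(n))\big).
\]
That activation has step size $1/n$, and $x_i$ then rests until the next one. As $T_\Omega$ acts coordinatewise, \eqref{eq:local} reads
\[
y(n+1)=T_\Omega\big[y(n)-\tfrac1n\,g(n)\big].
\]
By \eqref{eq:hat} and \eqref{eq:slow}, for all $i$ and $l$,
\begin{equation}\label{eq:key}
\big|\hat x_l^i(\tau_i(n))-y_l(n)\big|\le M_l(\tau_i(n))+K\,\frac{|\tau_i(n)-\tau_l(n)|}{\min\{\tau_i(n),\tau_l(n)\}}.
\end{equation}
The right side tends to $0$ a.s., by Theorem~\ref{thm:track} and \eqref{eq:tau}. Since $F$ is uniformly continuous on $\Omega$, we get $g(n)-F(y(n))\to0$, and Lemma~\ref{lem:det} gives $y(n)\to x^*$. Finally, $x_i(k)=y_i(n+1)$ for $\tau_i(n)<k\le\tau_i(n+1)$, so $x(k)\to x^*$.
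\end{proof}

\begin{remark}
The summability statements of \cite[Theorem~1]{SP} were not needed, but they also follow from \eqref{eq:rec}. The gaps $(t_{n+1}-t_n)/q$ are geometric, so they are $O(\log n)$ a.s.\ by the Borel--Cantelli lemma. Then $\delta_n=O(n^{-1}\log n)$, and iterating \eqref{eq:rec} gives $M_l(k)=O(k^{-1}\log k)$. Hence $\sum_kM_l(k)/k$ and $\sum_kM_l(k)^2$ are finite a.s. This suffices, because $\alpha_{k,i}=O(1/k)$ and each estimate of $x_l$ is within $2M_l(k)$ of the average of these estimates.
\end{remark}

\section{Problem Statement: Partial Interference Digraph}\label{sec:partial}

Now let $G_I(V,E_I)$ be an interference digraph without loops. We use the following notation:
\begin{itemize}
\item $N_I^{\rm in}(i)=\{l:(l,i)\in E_I\}$ and $\tilde N_I^{\rm in}(i)=N_I^{\rm in}(i)\cup\{i\}$. The cost $J_i$, and hence $F_i$, depends only on the actions $x_l$ with $l\in\tilde N_I^{\rm in}(i)$.
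\item $S_l=\{i:l\in\tilde N_I^{\rm in}(i)\}$ is the set of players who need $x_l$. It contains $l$.
\end{itemize}
Every player is taken to have an in-neighbor in $G_C$, so that the gossiping step is defined. Assumption~\ref{as:conn} is replaced by the following relay condition, to which it is equivalent when $G_I$ is complete.

\begin{assumption}\label{as:relay}
For all $l\in V$ and $i\in S_l$, there is a directed path in $G_C$ from $l$ to $i$ with all its vertices in $S_l$.
\end{assumption}

In \cite{SP} it is assumed instead that $G_I$ is strongly connected and that $G_{\rm TR}\subseteq G_C\subseteq G_I$, for a transitive reduction $G_{\rm TR}$ of $G_I$. The proof of \cite[Lemma~3]{SP} takes this to mean that every deleted edge is bypassed by a path of length two in $G_{\rm TR}$. In that sense, the assumption is a special case of ours.

\begin{lemma}\label{lem:tr}
Let $G_{\rm TR}\subseteq G_C\subseteq G_I$. Suppose that for each edge $(l,i)$ of $G_I$ outside $G_{\rm TR}$ there is a player $j$ with $(l,j)$ and $(j,i)$ in $G_{\rm TR}$. Then Assumption~\ref{as:relay} holds.
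\end{lemma}

\begin{proof}
Let $i\in S_l\setminus\{l\}$. Either $(l,i)\in E_C$, or $G_C$ contains a path $l\to j\to i$. In the latter case $(l,j)\in E_I$, so $j\in S_l$.
\end{proof}

\section{The Algorithm Adapted to $G_I$}\label{sec:algI}

In Algorithm~2 of \cite{SP}, the entry $\tilde x_l^i(k)\in\Omega_l$ is stored only for $i\in S_l$. The initialization and the local step \eqref{eq:local} are as before. The gossiping step becomes, for $i\in S_l$,
\begin{equation}\label{eq:gossipI}
\hat x_l^i(k)=
\begin{cases}
\frac12\big(\tilde x_l^{i}(k)+\tilde x_l^{j_k}(k)\big),& \text{if } i=i_k,\ l\ne i\text{ and }j_k\in S_l,\\[2pt]
\tilde x_l^i(k),&\text{otherwise.}
\end{cases}
\end{equation}

\section{Convergence of the Adapted Algorithm}\label{sec:convI}

\begin{theorem}\label{thm:graph}
Under Assumptions~\ref{as:convex}--\ref{as:cont} and \ref{as:relay}, the actions generated by \eqref{eq:gossipI} and \eqref{eq:local} satisfy $x(k)\to x^*$ a.s., for every initialization.
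\end{theorem}

\begin{proof}
Lemma~\ref{lem:det}, \eqref{eq:tau} and \eqref{eq:slow} do not involve the digraphs. Define $M_l(k)$ as a maximum over $i\in S_l$. Then \eqref{eq:hat} holds for $i\in S_l$, and \eqref{eq:drift} follows.

If $S_l=\{l\}$, then $M_l\equiv0$. Otherwise, by Assumption~\ref{as:relay}, we can list $S_l$ as $v_0=l,v_1,\dots,v_q$ so that each $v_r$ with $r\ge1$ has an in-neighbor $u_r\in\{v_0,\dots,v_{r-1}\}$ in $G_C$. For the pairs $(v_r,u_r)$, the rules \eqref{eq:gossipI} and \eqref{eq:gossip} act identically on the estimates of $x_l$. So \eqref{eq:sweep} and \eqref{eq:rec} hold, and $M_l(k)\to0$ a.s.

The proof of Theorem~\ref{thm:main} now applies word for word, with \eqref{eq:key} used only for $l\in\tilde N_I^{\rm in}(i)$. These are the only coordinates on which $F_i$ depends.
\end{proof}

The relay condition cannot be weakened.

\begin{theorem}\label{thm:nec}
Suppose that $G_I$ and $G_C$ violate Assumption~\ref{as:relay}. Then there is a game on $G_I$ with quadratic costs, satisfying Assumptions~\ref{as:convex}--\ref{as:cont}, and an initialization from which no realization of the algorithm converges to the NE.
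\end{theorem}

\begin{proof}
Take $\Omega_i=[0,1]$ and
\[
J_i(x)=\frac12x_i^2-\frac{x_i}{N}\sum_{m\in N_I^{\rm in}(i)}x_m .
\]
The map $F$ is linear, and $z^TF(z)\ge\|z\|^2-\frac1N\sum_{i\ne m}|z_iz_m|\ge\|z\|^2/N$ for all $z\in\mathbb{R}^N$. So the assumptions hold, and $x^*=0$. Initialize all actions and estimates at $1$.

For some $l$, the set $U$ of players in $S_l$ that cannot be reached from $l$ within $S_l$ is non-empty. If a member of $U$ receives from a member of $S_l$, the sender also lies in $U$. Hence the estimates of $x_l$ held in $U$ equal $1$ forever. Each update of a player $i\in U$ therefore replaces $x_i$ by a convex combination of $x_i$ and $\frac1N\sum_{m\in N_I^{\rm in}(i)}\hat x_m^i\in[1/N,1]$. Thus $x_i(k)\ge1/N$ for all $k$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The Eigenvalue Bound}\label{ex:star}

Let $W=I_N-\frac12e_{i_k}(e_{i_k}-e_{j_k})^T$ and $Q=(I_N-\frac1N\mathbf 1\mathbf 1^T)W$. Up to a Kronecker factor $I_N$, which does not change eigenvalues, \cite[Lemma~2]{SP} asserts that $\lambda_{\max}(\mathbb E[Q^TQ])<1$. Let $G_C$ be the star on $N=13$ vertices with center $1$ and edges in both directions. If a leaf $i$ is active, then $We_1=e_1+\frac12e_i$. If the center is active, then $We_1=\frac12e_1$. Since $\|Qe_1\|^2=\|We_1\|^2-\frac1N(\mathbf 1^TWe_1)^2$,
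\[
e_1^T\,\mathbb E[Q^TQ]\,e_1=\frac{12}{13}\Big(\frac54-\frac9{52}\Big)+\frac1{13}\Big(\frac14-\frac1{52}\Big)=\frac{171}{169}>1 .
\]
So the bound fails on this strongly connected digraph, while Theorem~\ref{thm:main} applies to it.

\subsection{The Transitive Reduction}\label{ex:tr}

Read literally, \cite[Definition~3]{SP} deletes each edge that is bypassed by a path of length two in $G_I$, even if that path is itself destroyed. Let $G_C$ be the cycle $1\to2\to3\to4\to1$, and let $G_I$ be this cycle together with the edges $(1,4)$ and $(2,4)$. The rule deletes exactly these two edges, because of the paths $1\to2\to4$ and $2\to3\to4$. So $G_{\rm TR}=G_C$. The cycle is also a transitive reduction in the usual sense, namely a smallest digraph with the same reachability relation.

However, $S_1=\{1,2,4\}$, and player $4$ receives only from player $3\notin S_1$. Thus Assumption~\ref{as:relay} fails, and the game of Theorem~\ref{thm:nec}, whose gradients are Lipschitz, contradicts \cite[Theorem~4]{SP} under either of these definitions. A similar loss of information on undirected graphs is noted in \cite[Remark~5]{SP17}.

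\subsection{The Step Sizes}

Besides setting $\alpha_{k,i}=1/\nu_k(i)$, \cite{SP} records the properties $\sum_k\alpha_{k,i}=\infty$ and $\sum_k\alpha_{k,i}^2<\infty$. These properties alone would not give convergence. Take $N=2$, $\Omega_i=[-1,1]$, $J_1=\frac12x_1^2+2x_1x_2$ and $J_2=\frac12x_2^2-2x_1x_2$. Then $F$ is strongly monotone and $x^*=0$. Start at $x(1)=(1,1)$. Divide time into phases in which one player has step size $1/k$ and the other has step size $0$, with the roles alternating.

Suppose that the resting player is at $\pm1$ and that the phase never ends. Each activation of the moving player halves its estimation error, so from the third one on its gradient has a fixed sign and modulus at least $\frac12$. By \eqref{eq:tau} its steps have infinite sum, so a.s.\ it reaches an endpoint of $[-1,1]$ and stays there. Only finitely many histories precede any given iteration. We can therefore choose deterministic phase lengths, one after another, so that $\sum1/k\ge1$ over each phase and so that phase $r$ is the first to end with the moving player off the endpoints with probability at most $2^{-r-1}$. Both summation properties then hold. Yet with probability at least $\frac12$ we have $\|x(k)\|\ge1$ for all $k$.

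\section{Conclusions}\label{sec:concl}

Viewed on the players' own clocks, the directed gossip algorithm of \cite{SP} is the projected gradient method with step size $1/n$ and an error that vanishes almost surely. For a continuous, strictly monotone pseudo-gradient on compact convex action sets and a strongly connected communication digraph, this gives convergence to the NE from the strong law of large numbers alone. For graphical games, convergence holds for all such games and all initializations exactly when every action can be relayed among the players who need it.

\begin{thebibliography}{99}

\bibitem{SP} Salehisadaghiani, F., Pavel, L.: Nash equilibrium seeking with non-doubly stochastic communication weight matrix. arXiv:1612.07179 (2016)

\bibitem{KNS} Koshal, J., Nedi\'c, A., Shanbhag, U.V.: Distributed algorithms for aggregative games on graphs. arXiv:1605.00267 (2016)

\bibitem{SP16} Salehisadaghiani, F., Pavel, L.: Distributed Nash equilibrium seeking: A gossip-based algorithm. Automatica 72, 209--216 (2016)

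\bibitem{SP17} Salehisadaghiani, F., Pavel, L.: A distributed Nash equilibrium seeking in networked graphical games. arXiv:1703.09765 (2017)

\bibitem{BG} Bianchi, M., Grammatico, S.: Nash equilibrium seeking under partial-decision information over directed communication networks. arXiv:2009.04981 (2020)

\bibitem{END} Bianchi, M., Grammatico, S.: The END: Estimation Network Design for games under partial-decision information. arXiv:2208.11377 (2022)

\bibitem{NBDNN} Nguyen, D.T.A., Bianchi, M., D\"orfler, F., Nguyen, D.T., Nedi\'c, A.: Nash equilibrium seeking over digraphs with row-stochastic matrices and network-independent step-sizes. arXiv:2309.07897 (2023)

\bibitem{ZZYB} Zhu, R., Zhang, J., You, K., Ba\c{s}ar, T.: Asynchronous networked aggregative games. arXiv:2101.08973 (2021)

\bibitem{YH} Ye, M., Hu, G.: Distributed Nash equilibrium seeking by a consensus based approach. arXiv:1602.00771 (2016)

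\bibitem{TBA} Tsitsiklis, J.N., Bertsekas, D.P., Athans, M.: Distributed asynchronous deterministic and stochastic gradient optimization algorithms. IEEE Trans. Automat. Control 31(9), 803--812 (1986)

\bibitem{Borkar} Borkar, V.S.: Asynchronous stochastic approximations. SIAM J. Control Optim. 36(3), 840--851 (1998)

\bibitem{MZ} Mertikopoulos, P., Zhou, Z.: Learning in games with continuous action sets and unknown payoff functions. arXiv:1608.07310 (2016)

\end{thebibliography}

\end{document}
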